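# The Memory Cost of Regret Minimization against Adaptive Teammates in Decentralized Planning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual regret minimization stores a number for every action-observation history of an agent, which is exponentially more than a policy tree contains. We ask how much of this memory a regret minimizer needs in the worst case over finite horizon decentralized POMDPs. The learner may randomize, announces a pure policy tree in each iteration, and receives full feedback. Its teammates may react to the trees announced earlier. We give an explicit quantity $\Psi$ such that a constant times $\Psi$ bits are necessary for average regret below $1/32$. For every fixed horizon and accuracy, a new algorithm matches this bound up to polylogarithmic factors. For an agent with action set $A$, observation set $\Omega$ and $N$ complete histories, $\Psi$ is within a factor $|A|$ of $N^{(1+\theta)/2}$, where $\theta=\min\{1,\log_{|A|}|\Omega|\}$. For fixed $A,\Omega$ and growing horizon we obtain a dichotomy: memory linear in $N$ is unavoidable if $|\Omega|\ge|A|$, and a smaller power of $N$ suffices otherwise.

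**Categories and Subject Descriptors**

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent Systems*

**General Terms**

Algorithms, Theory

**Keywords**

Regret minimization, Space complexity, Decentralized POMDPs

## INTRODUCTION

Optimal planning in decentralized partially observable Markov decision processes (Dec-POMDPs) is NEXP-complete [4], which motivates methods where each agent improves its own policy. Regret minimization suits this purpose because its guarantee holds while the other agents are also changing. However, counterfactual regret minimization (CFR) [17] keeps a table of about $(|A||\Omega|)^T$ entries for horizon $T$, while a policy tree has only about $|\Omega|^T$ nodes. The table can be reduced in games with special structure [12], and in zero-sum equilibrium computation by repeatedly solving subgames [7].

Banerjee and Kraemer [3] sought to remove the exponential dependence on actions altogether. Their algorithm, REMIT, keeps regrets only at the nodes of the policy tree, and its analysis bounds overall regret by the sum of the positive node regrets. That bound does not hold in general. With two steps, one observation, and a reward only for the action sequence $(1,1)$, an agent that keeps playing $(0,0)$ has no node regret and has overall regret 1. The question behind their proposal remains: how small can the memory of *any* regret minimizer be, when its teammates react to it?

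For a single choice among $n$ actions, the answer is known. Polylogarithmic memory suffices against a sequence fixed in advance [6, 13], following earlier work in [14, 15]. Against an adaptive adversary, Peng and Rubinstein [13] showed that $\sqrt n$ bits are necessary and sufficient up to logarithmic factors. They left structured strategy sets as a direction for future work.

We answer the question for policy trees, under full feedback and with teammates who see the previously announced pure trees. Our lower bound holds for all horizons with an absolute constant. Our algorithm matches it up to polylogarithmic factors for every fixed horizon and accuracy. The exponential dependence on actions can never be removed. If the agent has at least as many observations as actions, essentially the whole CFR table is needed. If it has fewer, a vanishing fraction suffices as the horizon grows. At $T=1$, our proof also removes the logarithmic loss from the lower bound of [13] for constant average regret.

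## BACKGROUND

### Dec-POMDPs

In a Dec-POMDP, joint actions drive a hidden state and produce private observations and a common reward. We scale the total reward of an episode to $[0,1]$ and take the view of one agent. At step $j=1,\dots,T$ it selects an action in $A_j$ and, if $j<T$, receives an observation in $\Omega_j$. These sets are finite and nonempty, and $|A_T|\ge2$. Let $|A_*|=\max_j|A_j|$ and

$$K_j=\prod_{l<j}|\Omega_l|,\qquad m_j=\prod_{l\le j}|A_l|,\qquad K=K_T,\quad n=m_T,\quad N=Kn,$$

with $K_1=m_0=1$. There are $K$ observation sequences, $n$ action sequences and $N$ complete histories. A *policy tree* $\pi$ assigns an action to each of its $K_j$ nodes at step $j$. The number of policy trees is at most $n^K\le e^N$.

A *scenario* $e$ specifies the observation that follows each partial action sequence, and a reward in $\{0,1\}$ for each complete one. This is a trajectory tree in the sense of [10]. We write $e(\pi)$ for the reward that $\pi$ obtains in $e$. Given the teammates' policies, we can draw all their randomness and that of the model in advance, including a uniform threshold that rounds the total reward to a bit. This yields a distribution $D$ over scenarios, and the value of $\pi$ is $\mathbb E_{e\sim D}\,e(\pi)$.

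### Regret and Memory

In iteration $t$, the learner announces a policy tree $\pi^t$. Simultaneously, the teammates choose policies that induce a distribution $D^t$, with value function $u^t$. The teammates are *adaptive*: their choice may depend on $\pi^1,\dots,\pi^{t-1}$, but they do not see the learner's memory or coins. The learner then receives *full feedback*, meaning all of $D^t$. Its average regret is

$$R^\tau=\frac1\tau\max_\pi\sum_{t=1}^\tau\big(u^t(\pi)-u^t(\pi^t)\big).$$

A learner *uses $b$ bits* if at most $b$ bits survive from one iteration to the next. Within an iteration it has unlimited workspace, computation and fresh coins.

We use two standard facts [8].

* **(F1)** Given $H$ rounds and $q$ alternatives with gains in $[0,G]$, the Hedge algorithm weights each alternative exponentially in its past gain. With a suitable rate, its total regret on every sequence is at most $G\sqrt{(H\ln q)/2}$.
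* **(F2)** Suppose $q$ martingales start at 0 and have $H$ increments, each conditionally confined to an interval of length $G$. Then the expected maximum of their final values is at most $G\sqrt{(H\ln q)/2}$.

## STRATEGIC FORM BOUNDS

Treating each policy tree as an action, the algorithm of [13] uses memory equal to the square root of a doubly exponential number. In the other direction, ignoring observations gives a lower bound of only about $\sqrt n$. One might expect the answer to be $K\sqrt n$, with one square root for each observation sequence.

This guess misses an asymmetry. Announcing a tree exposes the agent's plan for all $K$ observation sequences, whereas the feedback may concern only one of them. Teammates can therefore invalidate good plans $K$ times faster than the agent can check new ones. For $|A|=|\Omega|$ the guess is about $N^{3/4}$, and the true answer is about $N$.

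## CUTTING THE TREE OF HISTORIES

We cut the tree of histories inside some step $j$. Cover $A_j$ by $\beta\le|A_j|$ groups of size $\lceil|A_j|/\beta\rceil$. A *prefix* consists of the first $j-1$ actions and a group, so there are $m=m_{j-1}\beta$ prefixes. A *cut point* is a prefix together with the first $j-1$ observations. Below it lies a *subproblem*, in which the agent chooses an action from the group and plays the remaining steps.

Informally, a learner can remember something about each cut point, at a cost of $K_jm$ bits. Otherwise it must keep discovering good continuations. Each announced tree needs $K_j$ discoveries, and each discovery requires watching $n/m$ action sequences for $K$ iterations. This costs $K_jN/m$ bits. The hardest cut gives

$$\Psi=\max_{1\le j\le T}\ \max_{x\in[m_{j-1},\,m_j]}K_j\min\{x,\;N/x\}.\tag{1}$$

The following theorem shows that no encoding avoids this cost (proof in appendix).

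**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $T$ and all sets $A_j,\Omega_j$ as above, there are a two-agent Dec-POMDP and an adaptive teammate such that every randomized, full feedback learner using at most $c\Psi$ bits has $\mathbb E R^\tau\ge1/32$ for all $\tau\ge2n$. The Dec-POMDP consists of the learner's $T$ steps and a closing step in which only the teammate acts.*

The theorem also covers learners such as REMIT that announce stochastic trees, since the teammate can sample a pure tree from each announcement. As in [13], the adversary penalizes recently used choices. Two further ingredients are needed. A hidden check bit makes a good continuation recognizable only by comparing two occurrences of the same complete observation sequence. Random deactivation of good continuations limits the value of old memory, and replaces the direct product theorem used in [13].

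Our algorithm, RECUT (REgret minimization with a CUT), is shown as Algorithm 1. An *upper policy* $\sigma$ chooses actions before step $j$ and a group at step $j$. We identify it with its $K_j$ cut points. A cut point is *consistent* with a scenario if its actions produce its observations there. Each upper policy has exactly one cut point consistent with a given scenario.

Below the cut we use a *$(\delta,\rho)$-learner* $\mathcal P$. This is a learner whose expected total regret is at most $\delta t+\rho$ on every *fixed* sequence of $t$ scenarios, for every $t$. Set

$$B=\max\{1,\lceil K_j\rho/\delta\rceil\},\qquad \tau_0=B\lceil N^3/\delta^4\rceil .$$

**Algorithm 1** RECUT (restarted every $\tau_0$ iterations)

1. Set a counter $w(v)\leftarrow0$ for every cut point $v$.
2. **For** each epoch of $B$ iterations:
   1. Let $x(\sigma)\propto\exp\big(\lambda\sum_{v\in\sigma}w(v)\big)$, where $\lambda$ is the rate from (F1) for $\tau_0/B$ rounds with gains in $[0,B]$.
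   2. Independently prepare one *copy* for each iteration $t$ of the epoch. With probability $\delta$ the copy is an *explorer*, whose upper policy $\sigma^t$ plays one uniformly random prefix regardless of observations. Otherwise draw $\sigma^t\sim x$. Start a fresh instance of $\mathcal P$ at every $v\in\sigma^t$.
   3. **For** each iteration $t$ of the epoch:
      * Announce $\sigma^t$, completed by the next trees of the instances in copy $t$.
      * Receive $D^t$ and draw $e^t\sim D^t$.
      * If copy $t$ is an explorer and $e^t(\pi^t)=1$, increment $w$ at the cut point reached.
      * Discard copy $t$. In all later copies, feed each instance whose cut point is consistent with $e^t$ the part of $e^t$ below that point.

Each copy learns in secret and is used once, so the teammates' reaction to it comes too late. Single-use copies appear in [13], two-level groupings of actions in [16], and a stored trunk with discarded subgames in [7].

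To reach $\Psi$, the subroutine cannot afford a table of its own subproblem. We construct one that evaluates each action by following a single sampled observation forward in time. It combines sparse sampling [11] with the stream sampling of [1]. This gives the matching bound (proof in appendix).

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1$ and $\Gamma=(2T\log_2|A_*|/\epsilon)^{CT}$. With a suitable cut and subroutine, RECUT uses at most $\Gamma\,\Psi\log_2N$ bits. Under full feedback, it has $\mathbb ER^\tau\le\epsilon$ for all $\tau\ge\Gamma N^4$, in every Dec-POMDP and against all adaptive teammates.*

Thus, for fixed $T$ and fixed $\epsilon<1/32$, the optimal worst-case memory is $\Psi$ up to a factor polylogarithmic in $N$. At $T=1$, equation 1 gives $\sqrt n$. For one of $K$ observations followed by one of $n$ actions, it gives $K\min\{n,\sqrt{Kn}\}$.

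## RESULTS FOR LONG HORIZONS

Now let $A_j=A$ and $\Omega_j=\Omega$ at every step, and put $\theta=\min\{1,\log_{|A|}|\Omega|\}$. Then

$$N^{(1+\theta)/2}/|A|\ \le\ \Psi\ \le\ N^{(1+\theta)/2}.\tag{2}$$

If $|\Omega|\ge|A|$, the upper bound is immediate, and the lower bound follows from $j=T$ and $x=|A|^{T-1}\le\sqrt N$. If $|\Omega|<|A|$, then $K_j=m_{j-1}^\theta\le x^\theta$, and $x^\theta\min\{x,N/x\}$ is largest at $x=\sqrt N$. Choosing $j$ with $m_{j-1}\le\sqrt N\le m_j$ gives $K_j\ge N^{\theta/2}/|\Omega|$, and hence the lower bound.

Equation 2 implies $\Psi\ge K|A|^{(T-3)/2}$. Any repair of REMIT for adaptive teammates must therefore keep exponentially many bits per policy node. Also, for fixed $\epsilon<1/32$, the optimal memory is $N^{(1+\theta)/2+o(1)}$ whenever $T\to\infty$ and $\log T=o(\log|A|)$.

For fixed $A$ and $\Omega$, the factor $\Gamma$ is too large. A simpler subroutine avoids it (proof in appendix).

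**Theorem 3.** *Fix $A$ and $\Omega$. With a suitable cut and subroutine, RECUT uses $N^{(1+2\theta)/(2+\theta)}\,\mathrm{poly}(T,1/\epsilon)$ bits. Under full feedback, it has $\mathbb ER^\tau\le\epsilon$ against all adaptive teammates for all $\tau\ge\mathrm{poly}(N,1/\epsilon)$.*

Theorems 1 and 3 and equation 2 give the dichotomy.

**Corollary 4.** *Fix $A$, $\Omega$ and $0<\epsilon<1/32$, and let $T$ grow. Under full feedback, $o(N)$ bits suffice to guarantee expected average regret eventually at most $\epsilon$ against all adaptive teammates if and only if $|\Omega|<|A|$.*

Table 1 shows the resulting growth rates. They are worst cases over Dec-POMDPs with the given set sizes, and are not bounds for the named benchmarks themselves.

| Actions, observations | Policy nodes | Bits necessary | Bits sufficient | Histories |
|---|---|---|---|---|
| 2, 2 (as in Broadcast-Channel) | $2^T$ | $4^T$ | $4^T$ | $4^T$ |
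| 3, 2 (as in Dec-Tiger) | $2^T$ | $4.31^T$ | $4.67^T$ | $6^T$ |
| 4, 5 (as in Box-Pushing) | $5^T$ | $20^T$ | $20^T$ | $20^T$ |

**Table 1: Growth with the horizon, up to factors polynomial in $T$.**

## CONCLUSIONS

For each fixed horizon and small constant average regret, we have determined the worst-case memory of full feedback regret minimization against adaptive teammates, up to polylogarithmic factors. For growing horizons, per-history storage is necessary exactly when observations are at least as numerous as actions.

The exact exponent remains open for fixed $1<|\Omega|<|A|$ as $T\to\infty$. Our two exponents differ there by $\theta(1-\theta)/(4+2\theta)<0.051$. Another open case is that of teammates who see only executed trajectories. Finally, our guarantees concern regret. When all agents run RECUT they yield approximate coarse correlated equilibria, and we make no claim of convergence to a Nash equilibrium.

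## REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58:137–147, 1999.

[2] A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Transactions on Information Theory*, 50:2657–2673, 2004.

[3] B. Banerjee and L. Kraemer. Counterfactual regret minimization for decentralized planning. In *MSDM Workshop at AAMAS*, 2013.

[4] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27:819–840, 2002.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[6] V. Braverman, S. Garg, C. Wang, D. P. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

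[7] N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. In *AAAI*, 2014.

[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[9] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[10] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

[11] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[12] M. Lanctot, R. Gibson, N. Burch, M. Zinkevich, and M. Bowling. No-regret learning in extensive-form games with imperfect recall. In *ICML*, 2012.

[13] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023. arXiv:2303.01673.

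[14] B. Peng and F. Zhang. Online prediction in sub-linear space. In *SODA*, 2023.

[15] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC*, 2022.

[16] X. Xu and Q. Zhao. Memory-constrained no-regret learning in adversarial multi-armed bandits. *IEEE Transactions on Signal Processing*, 69, 2021.

[17] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NIPS*, 2007.

## APPENDIX

## PROOF OF THEOREM 1

Mutual information $I$ is measured in nats, TV denotes total variation distance, and $[m]=\{1,\dots,m\}$. We begin with two information inequalities. The first uses the argument behind the area theorem for erasure channels [2]. The second is a sequential form of the Hellinger bounds in [5, 9].

**Lemma 5.** *Let $s_1,\dots,s_V$ be independent finite random variables, and let $M$ be any random variable with at most $2^b$ values. Let $\xi_v$ equal $s_v$ or a blank $\bot$, according to independent fair coins that are also independent of $(s,M)$. Then*

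$$\sum_v I(s_v;M,\xi_{-v})\le2b.$$

**Proof:** Let $f_v(q)$ be the average of $I(s_v;M,s_U)$ over sets $U$ that contain each index other than $v$ independently with probability $q$. Then $f_v$ is nondecreasing, and $f_v(1/2)=I(s_v;M,\xi_{-v})$.

Order the indices by independent uniform labels in $[0,1]$. Apply the chain rule in that order, use the independence of the $s_v$, and average over the labels. This gives

$$b\ge I(s;M)=\sum_v\int_0^1f_v(q)\,dq\ge\tfrac12\sum_vf_v(1/2).\qquad\square$$

**Lemma 6.** *Let $Z=(Z_1,\dots,Z_J)$ be finite messages, where $Z_l$ is drawn from a distribution that depends only on $Z_{<l}$ and an input $x_l$ in a finite set $\mathcal X$. Let $P$ be the law of $Z$ under independent uniform inputs, and $P_z$ its law when every input equals $z$. For uniform $z\in\mathcal X$,*

$$\mathbb E_z\,\mathrm{TV}(P_z,P)\le4\Big(\sum_lI(x_l;Z)\Big)^{1/2},$$

*where the information is computed under independent uniform inputs.*

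**Proof:** Fix $z$ and take expectations under $P$. Define

$$y_l=\sqrt{\frac{\Pr(Z_l\mid Z_{<l},x_l=z)}{\Pr(Z_l\mid Z_{<l})}},\qquad Q=\sum_l(y_l-1)^2,\qquad \Delta=\mathbb EQ .$$

Then $P_z/P=\prod_ly_l^2$, so $\mathrm{TV}(P_z,P)=\mathbb E[1-\prod_ly_l^2]_+$.

If $Q\le1/4$, every $y_l\ge1/2$, and so $\ln y_l\ge(y_l-1)-(y_l-1)^2$. If $Q>1/4$, then $4Q>1$. In either case,

$$\Big[1-\prod_ly_l^2\Big]_+\le2\Big|\sum_l(y_l-1)\Big|+4Q .$$

Since $\mathbb E[y_l^2\mid Z_{<l}]=1$, we have $\mathbb E[y_l-1\mid Z_{<l}]=-\frac12\mathbb E[(y_l-1)^2\mid Z_{<l}]$. Splitting the sum into these conditional means and a martingale gives $\mathbb E|\sum_l(y_l-1)|\le\Delta/2+\sqrt\Delta$. Therefore

$$\mathrm{TV}(P_z,P)\le\min\{1,\,2\sqrt\Delta+5\Delta\}\le4\sqrt\Delta .$$

Let $P_{l,z}$ be the law of $Z$ when only input $l$ is fixed to $z$. Then $P_{l,z}/P=y_l^2$, so

$$\mathbb E(y_l-1)^2=\sum_Z\Big(\sqrt{P_{l,z}(Z)}-\sqrt{P(Z)}\Big)^2\le \mathrm{KL}(P_{l,z}\,\|\,P).$$

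The right side averages over $z$ to $I(x_l;Z)$. Jensen's inequality finishes the proof. □

Write an observation sequence as $\omega=(\omega',\omega'')$, where $\omega'$ is its first $j-1$ entries. Call a triple $(j,m,L)$ *available* if the action sequences can be given labels $(p,i,k)\in[m]\times[L]\times\{0,1\}$ with two properties:

* The label $p$ depends only on the first $j$ actions.
* For every $p$ and all functions $i(\omega')$ and $k(\omega)$, some policy tree produces the label $(p,i(\omega'),k(\omega))$ on every $\omega$.

Here $p$ plays the role of the prefix, $i$ of the continuation, and $k$ of the check bit.

**Lemma 7.** *There are absolute constants $c_0>0$ and $L_0$ with the following property. Suppose $(j,m,L)$ is available, $m\le KL$, and either $L=1$ or $L\ge L_0$. Then the conclusion of Theorem 1 holds for all learners using $b\le c_0K_jm$ bits.*

**Proof:** *The teammate.* The state of the Dec-POMDP counts steps. The teammate observes the learner's actions, and its own actions determine the learner's observations. In the closing step it chooses the common reward. It can therefore implement all the scenarios below.

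Call the $V=K_jm$ pairs $v=(p,\omega')$ cut points. A policy tree contains one for each $\omega'$. At the outset, the teammate draws independent uniform *secrets* $s_v=(i_v,z_v)$, where $i_v\in[L]$ and $z_v$ is a bit string indexed by $\omega''$.

Divide the iterations into *windows* of length $W=\lceil m/8\rceil$. Divide each window into *cycles* of length $\lceil K/2\rceil$. The final window, and the final cycle of a window, may be shorter. Since $m\le KL$, a window has $J\le L$ cycles. The teammate acts as follows.

* At the start of a window, it makes each $v$ *active* with probability $1/2$, independently. Let $\xi_v=s_v$ if $v$ is active, and $\xi_v=\bot$ otherwise.
* For cycle $l$, it draws a table of rows $X^l_{v,i}$, each a bit string indexed by $\omega''$. If $v$ is active, then $X^l_{v,i_v}=z_v$. All other rows are fresh and uniform.
* In each iteration, it draws $\omega$ uniformly from the sequences not yet drawn in this cycle. The learner observes $\omega$ whatever its actions.
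* A cut point is *spent* if it belonged to a tree announced earlier in this window. The label $(p,i,k)$ earns 1 exactly when $v=(p,\omega')$ is not spent and $k=X^l_{v,i}(\omega'')$.

*The best fixed tree.* For each $p$, consider a tree that plays $(p,i_v,z_v(\omega''))$, where $v=(p,\omega')$. Ignoring spent points, its expected reward in every iteration is $3/4$. For each $\omega'$, at most $W-1\le m/8$ values of $p$ are spent. Averaging over $p$ shows that the best tree has expected total reward at least $5\tau/8$.

*The learner's reward.* Fix a window. We define test variables $Y_v\in\{-1,0,1\}$ that do not affect play. Suppose $v$ first appears in the tree $\pi^t$, and $r$ sequences remain undrawn in the cycle just before iteration $t$. Then $r\ge K/2$.

Select at most one of the undrawn sequences that extend the observations of $v$, each with probability $K_j/(2r)$. This is possible because there are at most $K/K_j$ of them. Let $Y_v=1$ if $\pi^t$ matches the current table on the selected sequence, and $Y_v=-1$ if it does not. Let $Y_v=0$ if nothing is selected or $v$ never appears.

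Given the past, the table and $\pi^t$, the actual sequence is uniform on the $r$ remaining ones, and spent points earn nothing. So the expected reward in iteration $t$ is at most

$$\frac12+\frac1{K_j}\,\mathbb E\sum_{v\text{ first appearing at }t}Y_v .$$

In a window of length $W'$, the expected reward is therefore at most

$$\frac{W'}2+m\bar Y,\qquad\text{where }\ \bar Y=\frac1V\sum_v\mathbb EY_v.\tag{3}$$

*Removing the old memory.* Let $M$ be the learner's memory at the start of the window, and let $C_v=(M,\xi_{-v})$. The law of the window depends on earlier events only through $(M,\xi)$. Let $F_v(C_v,\xi_v)\in[-1,1]$ be the mean of $Y_v$ when the window is run from these values.

If $v$ is inactive, the tested table entry is a fair bit that has not yet affected play. So $F_v(C_v,\bot)=0$. The activity of $v$ is independent of $(C_v,s_v)$, and hence $\mathbb EY_v=\frac12\mathbb EF_v(C_v,s_v)$.

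Let $s'$ be a uniform secret independent of everything else. By Pinsker's inequality,

$$\mathbb EF_v(C_v,s_v)\le\mathbb EF_v(C_v,s')+\sqrt{2I(s_v;C_v)} .$$

Lemma 5 and Jensen's inequality now give

$$\bar Y\le\sqrt{b/V}+\frac1{2V}\sum_v\mathbb EF_v(C_v,s').\tag{4}$$

*Learning within the window.* If $L=1$, there is one cycle. Planting a uniform secret in a single table leaves its law unchanged, so the sum in equation 4 is zero.

Otherwise, let $Z_l$ record the memory after cycle $l$, the cut points that first appeared in that cycle, and their test values. This record includes whatever the learner could store in the teammate's list of spent points. Given $M$ and $Z_{<l}$, the message $Z_l$ is generated from the table $X^l$ and fresh coins.

The transcript $Z$ has at most $2^{Jb}(3J+1)^V$ values. All rows are independent given $(M,\xi)$, so

$$\sum_{v,i,l}I(X^l_{v,i};Z\mid M,\xi)\le Jb+V\ln(3J+1).$$

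Each $v$ is inactive with probability $1/2$, independently of $C_v$. Using $J\le L$, we obtain

$$\frac1{VL}\sum_{v,i,l}I(X^l_{v,i};Z\mid C_v,\ \xi_v=\bot)\le\frac{2b}V+\frac{2\ln(4L)}L .\tag{5}$$

Fix $v$, $i$ and a value of $C_v$. Apply Lemma 6 with inputs $x_l=X^l_{v,i}$, treating the other rows as part of the fresh coins. The law $P$ corresponds to $\xi_v=\bot$, and $P_z$ to $\xi_v=(i,z)$. Since $Y_v$ is a function of $Z$ with mean zero under $P$,

$$F_v(C_v,(i,z))\le2\,\mathrm{TV}(P_z,P).$$

Average over $z$, $i$, $C_v$ and $v$. Equations 4 and 5 and Jensen's inequality give

$$\bar Y\le\sqrt{b/V}+4\sqrt{2b/V+2\ln(4L)/L}.$$

Choose $c_0$ small and $L_0$ large enough that this is at most $1/128$. The same bound then holds when $L=1$.

By equation 3, the learner earns at most $W'/2+W/16$ in expectation per window. Hence

$$\tau\,\mathbb ER^\tau\ge\frac\tau8-\frac W{16}\Big\lceil\frac\tau W\Big\rceil\ge\frac{\tau-W}{16}.$$

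Since $W\le n$, the lemma follows. □

It remains to choose the triple. Put $a_l=|A_l|$ for $l<T$ and $a_T=\lfloor|A_T|/2\rfloor\ge|A_T|/3$. Map $A_T$ onto $[a_T]\times\{0,1\}$, and let the second component be $k$.

For an integer $1\le\beta\le a_j$, map $[a_j]$ onto $[\beta]\times[\lfloor a_j/\beta\rfloor]$. Let $p$ consist of the first $j-1$ actions and the $[\beta]$ component. Let $i$ consist of all remaining components other than $k$. This gives an available triple $(j,\bar m,L)$ with $\bar m=m_{j-1}\beta$ and $\bar mL\ge n/6$. By merging values of $p$, we may replace $\bar m$ by any smaller positive integer.

Let $j$ and $x$ attain the maximum in equation 1, and take $\beta=\min\{\lfloor x/m_{j-1}\rfloor,a_j\}$. Then $x/3\le\bar m\le x$, so

$$K_j\min\{\bar m,KL\}\ge\Psi/6 .$$

If $L\ge L_0$, apply Lemma 7 to $(j,\min\{\bar m,KL\},L)$.

If $L<L_0$, apply it to $(T,\min\{\bar m,K\},1)$. This triple is available because the construction at step $T$ with $\beta=a_T$ has $\prod_la_l\ge\bar m$ values of $p$. Moreover, $K\min\{\bar m,K\}\ge\Psi/(6L_0)$.

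Theorem 1 follows with $c=c_0/(6L_0)$. □

## PROOF OF THEOREM 2

**Lemma 8.** *Let $0<\delta<1$, and let $\mathcal P$ be a $(\delta,\rho)$-learner for the subproblem that uses $b'$ bits. Then RECUT has $\mathbb ER^\tau\le6\delta+\tau_0/\tau$ against adaptive teammates, and uses*

$$O\big(K_jm\log\tau_0+BK_j(b'+\log N)\big)\ \text{bits}.$$

**Proof:** The memory holds a clock, $K_jm$ counters, and $B$ copies with $K_j$ cut points and instances each. This gives the memory bound.

Total regret is subadditive over the periods between restarts, and an incomplete period contributes at most $\tau_0$. So consider one complete period. By (F2), replacing $u^t$ with $e^t$ costs at most $\sqrt{\tau_0N/2}\le\delta\tau_0$ in expected total regret.

For an upper policy $\sigma$, let $v$ be its cut point consistent with $e^t$. Define $g^t(\sigma)$ as the expected reward in $e^t$ of a fresh instance of $\mathcal P$ at $v$ that has been fed the earlier scenarios of the epoch consistent with $v$. The expectation is over that instance's coins alone, so $g^t$ is a deterministic function of $e^1,\dots,e^t$.

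The guarantee of $\mathcal P$ therefore applies to every realized sequence of scenarios. For a tree $\pi$, let $\sigma$ agree with $\pi$ before step $j$ and choose groups containing its actions at step $j$. Summing the guarantee over the $K_j$ cut points of $\sigma$, we get in every epoch

$$\sum_tg^t(\sigma)\ge\sum_te^t(\pi)-\delta B-K_j\rho\ge\sum_te^t(\pi)-2\delta B.\tag{6}$$

Let $\mathcal F_t$ be generated by $D^1,e^1,\dots,D^t,e^t$ and the coins of all copies before copy $t$. The coins of copy $t$, including those used to draw $\sigma^t$, affect no counter or announcement before iteration $t$. They are thus independent of $\mathcal F_t$, while the current distribution $x^t$ over upper policies is $\mathcal F_t$-measurable. It follows that

$$\mathbb E[e^t(\pi^t)\mid\mathcal F_t]\ge\langle x^t,g^t\rangle-\delta.\tag{7}$$

Let $\hat g^t(\sigma)\in[0,m/\delta]$ be $m/\delta$ times the increase of $\sum_{v\in\sigma}w(v)$ in iteration $t$. An increase requires an explorer that plays the prefix which $\sigma$ plays in $e^t$. This has probability $\delta/m$, and the explorer is then rewarded with probability $g^t(\sigma)$. So $\mathbb E[\hat g^t(\sigma)\mid\mathcal F_t]=g^t(\sigma)$.

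Apply (F2) to the differences $g^t-\hat g^t$. Then apply (F1) to $\hat g$, with epochs as rounds. This gives

$$\mathbb E\max_\sigma\sum_tg^t(\sigma)\le\mathbb E\sum_t\langle x^t,g^t\rangle+\frac m\delta\sqrt{\frac{\tau_0N}2}+\frac{Bm}\delta\sqrt{\frac{\tau_0N}{2B}} .$$

Since $m\le N$ and $\tau_0\ge BN^3/\delta^4$, each of the last two terms is at most $\delta\tau_0$. Adding the sampling cost and the losses in equations 6 and 7 gives $6\delta\tau_0$. □

The next lemma constructs the subroutine. We state it for a general problem, and then apply it below the cut.

**Lemma 9.** *Let $0<\delta<1$, $\eta=1/\lceil2T/\delta\rceil$ and $H=\lceil\eta^{-2}\ln\alpha\rceil$, where $\alpha\ge2$ bounds the sizes of the action sets. There is a $(\delta,\rho)$-learner with $\rho\le K(H/\eta)^T$ that uses*

$$O\Big(T\log(\alpha\rho)\sum_{l=1}^TK_l\,\frac n{m_{l-1}}\Big)\ \text{bits}.$$

**Proof:** Define block lengths $\ell_l$ and lifetimes $\rho_l$ by

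$$\ell_T=1,\qquad \rho_l=H\ell_l,\qquad \ell_l=|\Omega_l|\rho_{l+1}/\eta\quad(l<T).$$

We define two procedures for each step $l$. Both read a sequence of at most $\rho_l$ scenarios for steps $l,\dots,T$. They divide it into $H$ blocks of length $\ell_l$, where the final blocks may be short or empty.

For $l<T$, an action $a$ and a position $s$ in a block, define the sequence $\mathrm{run}(a,s)$ as follows. Let $\omega$ be the observation after $a$ in scenario $s$. Starting with $s$, take the first $\rho_{l+1}$ scenarios of the block in which $a$ is followed by $\omega$, or all of them if there are fewer. Keep their parts below $(a,\omega)$.

**Probe$_l$** computes a bit $y_k(a)$ for every block $k$ and action $a$.

* If $l=T$, the bit is the reward of $a$, or 0 for an empty block.
* If $l<T$, it draws $s$ uniformly from $[\ell_l]$ at the start of the block. The bit is the output of a fresh Probe$_{l+1}$ on $\mathrm{run}(a,s)$, or 0 if the block has no position $s$.

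Let $x_k$ be the Hedge distribution computed from $y_1,\dots,y_{k-1}$. The probe draws $k$ uniformly from $[H]$ in advance, and draws $a\sim x_k$ when that block starts. When its input ends it outputs $y_k(a)$, which is 0 if block $k$ is empty.

**Player$_l$** runs a Probe$_l$ to obtain the distributions $x_k$. Throughout block $k$ it plays a single action $a\sim x_k$. If $l<T$, it does the following for each observation $\omega$.

* It draws an offset uniformly from $\{0,\dots,\rho_{l+1}-1\}$.
* Among the block's scenarios in which $a$ is followed by $\omega$, it skips that many, using an arbitrary subtree.
* It hands successive batches of $\rho_{l+1}$ such scenarios to fresh instances of Player$_{l+1}$, which supply the subtree below $\omega$.

All these instances are discarded at the end of the block.

For a fixed input $E$, let $U_l(E)=\rho_l\Pr(\text{Probe}_l\text{ outputs }1)$, and let $E(\pi)$ be the total reward of $\pi$ on $E$. Put $\delta_l=2\eta(T-l+1)$. We claim that

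$$\text{expected reward of Player}_l\text{ on }E\ \ge\ U_l(E)\ \ge\ \max_\pi E(\pi)-\delta_l\rho_l.\tag{8}$$

Write $G_k(a)=\ell_l\,\mathbb Ey_k(a)$. Different blocks use independent coins, so

$$U_l(E)=\ell_l\sum_k\mathbb E\langle x_k,y_k\rangle=\sum_k\langle\mathbb Ex_k,G_k\rangle .$$

By (F1) and the choice of $H$, for every action $a$,

$$U_l(E)\ge\sum_kG_k(a)-\eta\rho_l.\tag{9}$$

For $l=T$, these two relations give the claim. For $l<T$, assume the claim at step $l+1$. By construction,

$$G_k(a)=\frac1{\rho_{l+1}}\sum_{s\text{ in block }k}U_{l+1}(\mathrm{run}(a,s)).$$

When the player chooses $a$, each position $s$ starts a batch with probability exactly $1/\rho_{l+1}$, and that batch is $\mathrm{run}(a,s)$. Skipped scenarios give nonnegative reward. By induction, the player's expected reward in the block is at least $G_k(a)$. This proves the first inequality in equation 8.

Now let $\pi$ have root action $a$, and let $E_k$ denote block $k$. Apply the second inequality at step $l+1$ to each run, with the corresponding subtree of $\pi$. For each observation, all but the first $\rho_{l+1}-1$ of its scenarios in the block belong to exactly $\rho_{l+1}$ runs. Hence

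$$G_k(a)\ge E_k(\pi)-|\Omega_l|\rho_{l+1}-\delta_{l+1}\ell_l=E_k(\pi)-(\eta+\delta_{l+1})\ell_l .$$

Summing over $k$ and using equation 9 completes the induction.

The learner restarts Player$_1$ every $\rho=\rho_1$ scenarios. Each complete lifetime has expected regret at most $\delta_1\rho\le\delta\rho$, and an incomplete one has at most $\rho$. So it is a $(\delta,\rho)$-learner, and $\rho=KH^T\eta^{1-T}$.

For each action, a Probe$_l$ holds $O(\log(\alpha\rho))$ bits of integer data and one Probe$_{l+1}$. Its size is therefore $O(T\log(\alpha\rho)\,n/m_{l-1})$. A Player$_l$ holds one probe, and one counter and one Player$_{l+1}$ per observation. At most $K_l$ players of step $l$ exist at once, which gives the memory bound. □

We now prove the theorem, with $\delta=\epsilon/7$. By Lemma 8, $\mathbb ER^\tau\le\epsilon$ once $\tau\ge\tau_0/\delta$.

If $n\le K$, then $\Psi=N$. Cut at step $T$ with singleton groups. The subproblem has no choices, so $\rho=b'=0$ and $B=1$. Lemma 8 gives $O(N\log(N/\epsilon))$ bits.

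Otherwise, choose $j$ with $m_{j-1}\le\sqrt N\le m_j$, and take $\beta=\lceil\sqrt N/m_{j-1}\rceil$. Then $\sqrt N\le m\le2\sqrt N$, so the number of counters is $K_jm\le2\Psi$.

Use Lemma 9 on the subproblem with $\alpha=|A_*|$. Write $\Gamma'$ for factors of the form $(2T\log_2|A_*|/\epsilon)^{O(T)}$. Then $\rho\le\Gamma'K/K_j$ and $B\le\Gamma'K$.

The subproblem has at most $2n/m$ action sequences from step $j$, and $n/m_{l-1}$ from each step $l>j$. Therefore

$$BK_j(b'+\log N)\le\Gamma'\log_2N\Big(K_j\frac{2N}m+\sum_{l>j}K_l\frac N{m_{l-1}}\Big).$$

The first term in parentheses is at most $2K_j\sqrt N\le2\Psi$. For $l>j$ we have $m_{l-1}\ge\sqrt N$, so taking $x=m_{l-1}$ in equation 1 bounds the corresponding term by $\Psi$.

In both cases the total memory is at most $\Gamma'\Psi\log_2N$, and $\tau_0/\delta\le\Gamma'N^4$. A sufficiently large $C$ gives the theorem. □

## PROOF OF THEOREM 3

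Again let $\delta=\epsilon/7$. If $\theta=1$, the cut at step $T$ with singleton groups uses $O(N\log(N/\epsilon))$ bits, as required.

If $\theta<1$, let $h=\lceil T(1-\theta)/(2+\theta)\rceil$. Cut at step $j=T-h+1$ with a single group, so that the subproblem consists of the last $h$ steps. Let $\mathcal P$ run Hedge over all policy trees of the subproblem, restarting every

$$\rho=\big\lceil h|\Omega|^{h-1}\ln|A|/\delta^2\big\rceil$$

scenarios. By (F1), it is a $(\delta,\rho)$-learner.

To implement $\mathcal P$, store for each complete history of the subproblem the number of scenarios in which that history was consistent and rewarded. The total reward of a tree is the sum of these counts over its histories. Thus $b'=O(|A|^h|\Omega|^{h-1}\log\rho)$, and $B=O(KT/\delta^3)$.

By Lemma 8, the memory is at most

$$\Big((|A||\Omega|)^{T-h}+K^2|A|^h\Big)\,\mathrm{poly}(T,1/\epsilon).$$

The two terms are at most $|A|^{(1+\theta)(T-h)}$ and $|A|^{2\theta T+h}$. With our choice of $h$, both are $O(N^{(1+2\theta)/(2+\theta)})$, with constants depending only on $A$ and $\Omega$. Finally, $\tau_0/\delta$ is polynomial in $N$ and $1/\epsilon$. □
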